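\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Preconditioning After Sketching: The Communication Cost of Top-$k$ Adam-Type Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketching lets a server find the $k$ largest coordinates of a $d$-dimensional averaged gradient from about $k\log d$ numbers per worker. An Adam-type method needs the largest coordinates of $m/\sqrt v$ instead. SketchedAMSGrad (Xian, Huang and Huang, 2022) proposes to read them from a sketch of $m$, although only the server holds $v$. We determine the cost of this step for arbitrary interactive protocols. If the entries of $v$ span a ratio $\kappa$, the worst-case cost is multiplied by $\kappa$, whatever the unsketching operator. For each individual $v$, a trimmed condition number gives the total cost up to logarithmic factors. Our main result is the trade-off between the two directions of communication. To reduce the uplink to about $\lambda k$ bits, the downlink rate that is necessary and sufficient is the K\"orner entropy of a graph on the magnitudes of $v$, with leading constant one. In the worst case this trade-off is a staircase: $b$ downlink bits per coordinate give uplink $\tilde\Theta(\min\{k\kappa^{1/\lfloor 2^b\rfloor},d\})$. Thus $0.99$ bits per coordinate save at most logarithmic factors, while $1.01$ bits replace $\kappa$ by $\sqrt\kappa$.
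\end{abstract}

\section{Introduction}

Large models are commonly trained by $n$ workers that report to one server. In an Adam-type method \cite{adam,amsgrad}, worker $i$ holds a momentum vector $m^{(i)}\in\mathbb R^d$, possibly with an error-feedback term added. The direction of the next step is
\begin{equation}\label{eq:y}
 y=\frac{m}{\sqrt v},\qquad m=\frac1n\sum_{i=1}^n m^{(i)} .
\end{equation}
Operations on vectors are coordinate-wise. The second-moment vector $v$ is normalized so that $v\in[1,\kappa]^d$.

To save bandwidth, a sparsified method computes only $\Delta=y_{\cI}$, the restriction of $y$ to a set $\cI$ of at most $k$ coordinates. Write $y_{-k}$ for $y$ with its $k$ largest magnitudes set to zero. Two guarantees are customary, \emph{top-$k$ recovery} and \emph{contraction}:
\begin{align}
 \|y-\Delta\|^2&\le(1+\eps)\|y_{-k}\|^2, \label{eq:T}\\
 \|y-\Delta\|^2&\le(1-ck/d)\|y\|^2, \label{eq:C}
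\end{align}
where $\eps,c\in(0,1]$. When $v$ is constant, Count Sketch \cite{ccf} achieves \eqref{eq:T} with $O((k/\eps)\log d)$ numbers per worker, given a second round that fetches exact values. This is the basis of Sketched-SGD \cite{ivkin}.

Xian, Huang and Huang \cite{xhh} observed that the largest coordinates of $y$ can differ greatly from those of $m$. Their gradient averaging algorithm keeps $v$ at the server, has the workers sketch $m^{(i)}$, and passes $v$ to the unsketching operator. This design is attractive in federated learning, where the optimizer state stays at the server and a newly sampled client does not have it \cite{fedopt}.

\emph{Can a preconditioner be applied after the sketch has been made? If not, how much larger must the sketch be, and how many bits of the preconditioner must a worker see to avoid that cost?}

We have not found these questions treated before. Our answers are as follows.
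\begin{itemize}
\item[(1)] For every $v$ we determine the trade-off between uplink and downlink for top-$k$ recovery, up to $o(d)$ downlink bits and logarithmic factors in the uplink (Theorem~\ref{thm:main}). The downlink rate is a graph entropy. Linear sketches attain it, and no amount of interaction improves it.
\item[(2)] For every $v$ we determine the total communication up to logarithmic factors (Theorem~\ref{thm:trim}). We also prove a worst-case lower bound that is tight up to a constant for one worker (Theorem~\ref{thm:log}).
\item[(3)] We show that contraction with high probability costs $\tilde\Theta(k+\min\{\kappa,d\})$ bits (Theorem~\ref{thm:con}). Hence Lemma~2 of \cite{xhh} cannot hold for general $v$ with any unsketching operator. Section~\ref{sec:disc} explains what can be repaired.
\end{itemize}

\begin{table*}
\caption{Results in Which Coordinate Weights May Be Unknown to the Encoder}
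\label{tab}
\centering
\begin{tabular}{cccccc}
\toprule
Name & Task & Hidden weights & Interactive lower bound & Exact downlink rate & Reference\\
\midrule
Sketched-SGD & top-$k$ & $\times$ & $\times$ & $\times$ & \cite{ivkin}\\
Dynamic weights & weighted norm & $\surd$ & $\times$ & $\times$ & \cite{mps}\\
Subset norms & norm on a subset & $0/1$ & $\times$ & $\times$ & \cite{bky}\\
Lopsided disjointness & set intersection & $0/1$ & $\surd$ & $\times$ & \cite{pat}\\
Guided sketch & preconditioned top-$k$ & $\surd$ & $\surd$ & $\surd$ & this paper\\
\bottomrule
\end{tabular}
\end{table*}

\section{Related Works}

Table~\ref{tab} lists the closest results. Throughout, $\log$ has base two.

\subsection{SketchedAMSGrad and Other Compressed Methods}
Algorithm~3 of \cite{xhh} divides each bucket of the sketch by $\sqrt{v_j}$ for every coordinate $j$ hashed to it. The result is treated as a sketch of $y$, and Lemma~2 of that paper deduces \eqref{eq:C} with $c=1$, with high probability. However, a bucket containing $m_1+m_2$ becomes $(m_1+m_2)/\sqrt{v_1v_2}$, whereas the sketch of $y$ contains $m_1/\sqrt{v_1}+m_2/\sqrt{v_2}$. Other compressed adaptive methods \cite{compams,safl} compress the raw gradient and do not claim to recover the largest coordinates of $y$.

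\subsection{Weights Revealed After Sketching}
Moretti, Pellizzoni and Silvestri \cite{mps} estimate a weighted Euclidean norm, with additive error, from a linear sketch made before the weights are known. Braverman, Krauthgamer and Yang \cite{bky} give upper and lower bounds on the streaming space needed for norms on a subset chosen later. In both works the holder of the weights sends nothing to the encoder. Condition numbers also appear in upper bounds for anisotropic compressed sensing \cite{kg}.

\subsection{Asymmetric Communication and Graph Entropy}
In lopsided set disjointness \cite{mnsw}, Alice holds $N$ elements of a universe of size $NB$ and Bob holds any subset. P\u{a}tra\c{s}cu \cite{pat} proved that either Alice sends $\gamma N\log B$ bits or Bob sends $NB^{1-O(\gamma)}$ bits. A related information trade-off for the index function is in \cite{jrs}. We borrow the block structure of \cite{pat} and the direct-sum method of \cite{bjks,bbcr}. The new step handles many weight levels and extracts a quantization of $v$ from an arbitrary transcript. This yields Bob's exact rate.

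Graph entropy is due to K\"orner \cite{korner}, and we use the formula of \cite{cklms}. It is known to govern one-way function computation \cite{or}. The covering argument in Lemma~\ref{lem:code} is the classical one from that theory.

\subsection{Sketching}
We use the following guarantee of Count Sketch \cite{ccf}. For an integer $s\ge1$, there is a random linear map $\mathcal S$ with $O(s\log(d/\delta))$ counters, each a signed sum of coordinates, and a decoder $\mathcal U$. For every fixed $z$, with probability at least $1-\delta$,
\begin{equation}\label{eq:cs}
 \|\mathcal U(\mathcal S(z))-z\|_\infty^2\le\|z_{-s}\|^2/s .
\end{equation}
We call $s$ the width of the sketch.

\section{Sketching with a Server-Side Preconditioner}

We give one algorithm for each guarantee. Both use linear sketches followed by a round of exact values.

\subsection{Guided Sketch (Top-$k$ Recovery)}

The \emph{level} of coordinate $j$ is $w_j=\lfloor\log_4v_j\rfloor$. Let $\cA$ be the set of levels that occur, so $q=|\cA|\le1+\log_4\kappa$. Let $\pi(a)$ be the fraction of coordinates at level $a$.

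Fix an integer $\ell\ge1$ and put $\lambda=4^\ell$. An integer vector $u$ is an \emph{$\ell$-guide} if $w_j\le u_j<w_j+\ell$ for all $j$. In Algorithm~\ref{alg:guide} the workers apply the coarse scaling $2^{-u}$, and the server applies the rest after unsketching.

\begin{algorithm}[t]
\caption{Guided sketch}\label{alg:guide}
\begin{algorithmic}
\STATE {\bfseries Input:} a Count Sketch of width $s=\lceil9\lambda k/\eps\rceil$
\STATE Server: send an $\ell$-guide $u$.
\STATE Worker $i$: send $S^{(i)}=\mathcal S(2^{-u}m^{(i)})$.
\STATE Server: compute $\hat y=2^u\,\mathcal U(\frac1n\sum_iS^{(i)})/\sqrt v$.
\STATE Server: request the $\min\{d,k+\lceil9k/\eps\rceil\}$ coordinates with largest $|\hat y_j|$.
\STATE Worker $i$: send the requested entries of $m^{(i)}$.
\STATE Server: output the $k$ requested entries of $y$ of largest magnitude.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:guide}
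Algorithm~\ref{alg:guide} achieves \eqref{eq:T} with probability at least $1-\delta$. Each worker sends $O((\lambda k/\eps)\log(d/\delta))$ numbers.
\end{lemma}
\begin{proof}
Let $z=2^{-u}m$ and $E=\|y_{-k}\|^2$. We have $z_j^2=y_j^2v_j/4^{u_j}$ and $4/\lambda\le v_j/4^{u_j}<4$. Hence $\|z_{-s}\|^2\le4E$, and \eqref{eq:cs} gives
\[
 \|\hat y-y\|_\infty^2\le\lambda E/s\le\theta^2,\qquad\theta^2:=\eps E/(9k).
\]
If $E=0$, recovery is exact. Otherwise at most $k+9k/\eps$ indices have $|y_j|>\theta$. So every index with $|\hat y_j|>2\theta$ is requested, and this includes every index with $|y_j|>3\theta$. The true top-$k$ coordinates that are not requested therefore have squared norm at most $9k\theta^2=\eps E$.
\end{proof}

The cost of describing a guide is governed by
\begin{equation}\label{eq:R}
 R_\pi(\ell)=\min_Q\sum_{a\in\cA}\pi(a)\log\frac1{Q([a,a+\ell))},
\end{equation}
where $Q$ ranges over distributions on $\cA$. This is the K\"orner entropy of the graph that joins two levels when they differ by at least $\ell$. Taking $Q$ uniform shows that $R_\pi(\ell)\le\log q$.

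\begin{lemma}\label{lem:code}
Some list of $\lceil2^{dR_\pi(\ell)}(d\ln q+1)\rceil$ vectors in $\cA^d$ contains an $\ell$-guide for every permutation of $v$.
\end{lemma}
\begin{proof}
Draw all entries of the list independently from the optimal $Q$. One vector is a guide for a given permutation with probability $2^{-dR_\pi(\ell)}$. The list thus misses that permutation with probability less than $q^{-d}$. There are at most $q^d$ level vectors, so a union bound applies.
\end{proof}

Searching this list is expensive, but a fixed grid loses at most one bit of entropy per coordinate. Split the levels into cells of $\ell$ consecutive integers, and let $u_j$ be the top of the cell containing $w_j$. Give each cell half the $Q$-mass of those $z$ for which $(z-\ell,z]$ meets it. These weights sum to at most one, and the cell of $a$ has weight at least $Q([a,a+\ell))/2$. The cell index therefore has entropy at most $R_\pi(\ell)+1$.

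\subsection{Rescaled Sketch (Contraction)}

For \eqref{eq:C}, either one large coordinate or $k$ random ones will do. Algorithm~\ref{alg:con} looks for both. Its random scaling is a dyadic form of precision sampling \cite{ako}.

\begin{algorithm}[t]
\caption{Rescaled sketch}\label{alg:con}
\begin{algorithmic}
\STATE {\bfseries Set:} $g=\lceil\log_4d\rceil$ and $s=\lceil2880\kappa(g+1)\rceil$
\FOR{$\lceil\log(1/\delta)\rceil$ independent trials, in parallel}
\STATE Draw shared independent $G_j\in\{0,\dots,g\}$ with $\PP(G_j\ge a)=4^{-a}$ for $0\le a\le g$.
\STATE Worker $i$: send a Count Sketch of $2^Gm^{(i)}$, of width $s$ and failure probability $0.1$.
\STATE Server: unsketch the average. Request the $\min\{s,d\}$ coordinates of largest estimated magnitude and a uniformly random $k$-subset.
\ENDFOR
\STATE Worker $i$: send the requested entries of $m^{(i)}$.
\STATE Server: output the $k$ requested entries of $y$ of largest magnitude.
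\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:con}
For every $v\in[1,\kappa]^d$, Algorithm~\ref{alg:con} achieves \eqref{eq:C} with $c=1/8$ and probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Assume $E=\|y\|^2>0$, and let $H=\{j:y_j^2>kE/(8d)\}$. It suffices to show that, with probability at least $1/2$, the requests of one trial include at most $k$ coordinates of total squared norm at least $kE/(8d)$.

Suppose $\|y_H\|^2\le E/2$. The squared norm that the random $k$-subset captures outside $H$ has mean $\mu\ge kE/(2d)$. By negative correlation, its variance is at most $\mu kE/(8d)\le\mu^2/4$. By Chebyshev's inequality it exceeds $\mu/4$ with probability at least $5/9$.

Otherwise one member of $H$ suffices. Put $z=2^Gm$ and $\beta=\|m_H\|^2/16$, so that $\beta\ge\|m\|^2/(32\kappa)$. If $m_j^2\ge\beta/d$, then
\[
 \PP(z_j^2\ge\beta)\ge\min\{1,m_j^2/(4\beta)\}.
\]
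The sum of $m_j^2$ over such $j\in H$ is at least $15\beta$. So some $j\in H$ has $z_j^2\ge\beta$, except with probability $e^{-15/4}<0.03$.

Since $\E4^{G_j}\le g+1$, Markov's inequality gives $\|z\|^2\le320\kappa(g+1)\beta\le s\beta/9$, except with probability $0.1$. On this event and \eqref{eq:cs}, all estimation errors are at most $\sqrt\beta/3$. Any coordinate estimated to be at least as large as $j$ then has true square at least $\beta/9$. There are at most $s$ of these, so $j$ is requested.
\end{proof}

\section{Communication Analysis}

From now on we count bits, under the following assumptions.

\begin{assumption}[Finite Precision]
The entries of $m^{(i)}$ are arbitrary integers of magnitude at most $d^{C_0}$, for a constant $C_0$. Also $\kappa\le d^{C_0}$ and $d^{-C_0}\le\delta\le1/3$.
\end{assumption}
\begin{assumption}[Protocol]
Workers talk only to the server, for any number of rounds, using shared random bits. On each link, its history and the shared bits determine who speaks next and when the exchange ends. Each worker always sends at most $U$ bits and receives at most $D$ bits. The server outputs $\cI$ and $\Delta$.
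\end{assumption}
\begin{assumption}[Server-Side Preconditioner]
A \emph{protocol for $v$} succeeds with probability at least $1-\delta$ for all worker inputs and every permutation of $v$ given to the server.
\end{assumption}

Thus workers may know the values in $v$, but not their positions. Our algorithms need at most the histogram $\pi$, which the server can send in $O(\log^2d)$ bits. Every counter has $O(\log d)$ bits. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log d$.

Any protocol achieving \eqref{eq:T} has
\begin{equation}\label{eq:Uk}
 U\ge k .
\end{equation}
To see this, let $m^{(1)}$ range over $\{0,1\}^k\times\{0\}^{d-k}$ and let the other workers hold zero. Then \eqref{eq:T} forces $\Delta=y$. For fixed random bits the server sees at most $2^U$ transcripts, so $2^U\ge(1-\delta)2^k>2^{k-1}$.

\subsection{The Downlink Threshold}

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, the following hold for every $v$, with $\lambda=4^\ell$ and an absolute constant $C$.

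(i) Some protocol for $v$ achieves \eqref{eq:T} with
\[
 U=O\Big(\frac{\lambda k}\eps\log^2d\Big),\quad
 D\le dR_\pi(\ell)+O\Big(\frac k\eps\log d\Big).
\]

(ii) Let $\ell\ge2$, $0<\eta\le1/100$, $d\ge(q/\eta)^3$ and $\delta\le\eta/q$. If a protocol for $v$ achieves \eqref{eq:T} with
\[
 U\le\eta^3\min\Big\{\frac{\lambda k}{16q^2\eps},\frac d4\Big\},
\]
then $D\ge d\big(R_\pi(\ell)-C\eta\log(q/\eta)\big)$.
\end{theorem}

Part (i) follows from Lemmas~\ref{lem:guide} and~\ref{lem:code}. For part (ii) we define a random instance in which almost every nonzero entry of $m$ has size about $\sqrt{v_j}$. A few entries are much larger than $\sqrt{v_j}$, and the worker does not know which.

Put $d_a=\max\{d\pi(a)-\eta d/q,0\}$, $d'=\sum_ad_a\ge(1-\eta)d$ and $\rho(a)=d_a/d'$. Fix an integer $N$ with
\begin{equation}\label{eq:N}
 \frac k\eta\le N\le\min\Big\{\frac{\eta^2\lambda k}{8q^2\eps},\frac d2\Big\},
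\end{equation}
and set $B=\lfloor d'/N\rfloor$ and $p=\eta k/(qN)\le\eta$.

A \emph{block} consists of four independent variables: levels $W\sim\rho^B$, a uniform position $J\in[B]$, a uniform level $Z'\in\cA$, and a coin $\zeta\sim\mathrm{Bernoulli}(p)$. The block has a \emph{spike} at $J$ if $\zeta=1$ and $Z'\ge W_J+\ell$. Set $Z=Z'$ in that case and $Z=W_J$ otherwise. Write $X=(J,Z)$. We use $\PP_0$, $\E_0$ and $I_0$ for probability, expectation and mutual information given $\zeta=0$.

\begin{lemma}\label{lem:block}
Let $\ell,\eta,d,\delta$ be as in Theorem~\ref{thm:main}(ii), and let $N$ satisfy \eqref{eq:N}. Take any protocol for $v$ that achieves \eqref{eq:T}. There are a finite random variable $\tau$, jointly distributed with one block, a bit $F=F(\tau)$, and functions $f_\tau:[B]\times\cA\to[0,\infty)$ such that
\[
 r(j,z)=\frac{f_\tau(j,z)}{\frac1B\sum_{j'}f_\tau(j',W_{j'})}
\]
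satisfies $\PP_0(J=j\mid\tau,W)=r(j,W_j)/B$, and
\begin{gather}
 I_0(J;\tau\mid W)\le2U/N, \label{eq:up}\\
 I_0(W;\tau)\le\frac{D+N}{(1-\eta)N}+\log q, \label{eq:down}\\
 \PP_0(F=1)\le2\eta, \label{eq:flag}\\
 \E_0\Big[\frac{1-F}B\sum_j\sum_{z\ge W_j+\ell}r(j,z)\Big]\le4\eta. \label{eq:miss}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The instance.} Place $N$ independent blocks on the first $NB$ coordinates. Write $\mathbf X=(X^1,\dots,X^N)$ and $\mathbf W=(W^1,\dots,W^N)$. In each block, worker 1 has the entry $2^Z$ at position $J$. All other entries, and all other workers' vectors, are zero. By scale invariance we omit the factor $1/n$ in $y$.

The server holds a permutation of $v$, chosen as a function of $\mathbf W$, whose levels on the blocks are $\mathbf W$. If there is none, it holds $v$ itself and we count the run as a failure. This requires some level to be drawn more than $\eta d/q$ times above its mean. By Hoeffding's inequality, the probability of that is at most
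\[
 qe^{-2\eta^2d/q^2}\le qe^{-2q/\eta}\le\eta/q .
\]

\emph{Few spikes are missed.} Let $K$ be the number of blocks with $\zeta=1$, and let $M\le K$ be the number of spikes outside $\cI$. Consider a successful run with $K\le k$. Spikes have $y_j^2\ge\lambda/4$ and all other coordinates have $y_j^2\le1$, so $\|y_{-k}\|^2\le N$. We can insert the missed spikes into $\cI$ by removing at most $M$ non-spikes. This gains at least $M(\lambda/4-1)\ge M\lambda/8$. By \eqref{eq:T} and \eqref{eq:N},
\[
 M\le8\eps N/\lambda\le(\eta/q)Np .
\]
For the remaining runs, Markov's inequality gives
\[
 \E[K\mathbf 1_{K>k}]=Np\,\PP(\mathrm{Bin}(N-1,p)\ge k)\le(\eta/q)Np .
\]
Since $K$ is independent of $\mathbf W$, a run fails with probability at most $\delta+\eta/q$ given $K$. Altogether,
\begin{equation}\label{eq:M}
 \E M\le4\eta Np/q .
\end{equation}
Fix the protocol's random bits so that \eqref{eq:M} still holds.

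\emph{One block.} Let $F^i$ indicate that $\cI$ meets block $i$. Let $\Pi$ be the transcript of link 1 together with $F^1,\dots,F^N$. The inputs $(\mathbf X,\mathbf W)$ giving any one value of $\Pi$ form a product set. Moreover, $\Pi$ takes at most $2^U$ values given $\mathbf W$, and at most $2^{D+N}$ values given $\mathbf X$.

Choose a uniform $i\in[N]$. Take block $i$ as the block of the lemma, and set
\[
 \tau=(i,X^{<i},W^{>i},\Pi),\qquad F=F^i .
\]
The triple $(i,X^{<i},W^{>i})$ is independent of the chosen block. Given this triple, $X^{>i}$, $W^{<i}$ and the chosen block are mutually independent. The product structure of $\Pi$ therefore gives nonnegative functions with
\begin{equation}\label{eq:rect}
 \PP(\tau\mid W,J,Z',\zeta)=f_\tau(J,Z)\,g_\tau(W).
\end{equation}
In particular,
\begin{equation}\label{eq:P0}
 \PP_0(\tau,w)=\rho^B(w)g_\tau(w)\frac1B\sum_jf_\tau(j,w_j).
\end{equation}
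So $r$ is defined $\PP_0$-almost surely, and Bayes' rule gives the stated posterior of $J$.

\emph{Information.} Independence of the blocks and the chain rule give
\begin{align*}
 N\,I(X;\tau\mid W)&=\sum_iI(X^i;\Pi\mid X^{<i},W^{\ge i})\\
 &\le\sum_iI(X^i;\Pi\mid X^{<i},\mathbf W)\\
 &=I(\mathbf X;\Pi\mid\mathbf W)\le U .
\end{align*}
The middle step holds because $W^{<i}$ is independent of $X^i$ given $(X^{<i},W^{\ge i})$. Symmetrically, $N\,I(W;\tau\mid X)\le D+N$.

By \eqref{eq:rect}, $\tau$ is independent of $\zeta$ given $(X,W)$. Hence
\[
 I(X;\tau\mid W)=I(X,\zeta;\tau\mid W)\ge(1-p)I_0(X;\tau\mid W),
\]
and the same holds with $X$ and $W$ exchanged. This proves \eqref{eq:up}. It also proves \eqref{eq:down}, because $I_0(W;X)\le\log q$.

\emph{The bit $F$.} At most $k$ blocks meet $\cI$, so $\PP(F=1)\le k/N\le\eta$. This gives \eqref{eq:flag}. By \eqref{eq:rect}, the probability that the block has a spike and $F=0$ equals
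\[
 \frac pq\sum_{\tau:F=0}\sum_w\rho^B(w)g_\tau(w)\frac1B\sum_j\sum_{z\ge w_j+\ell}f_\tau(j,z).
\]
By \eqref{eq:M} this is at most $4\eta p/q$. Drop the terms with $\PP_0(\tau,w)=0$ and substitute \eqref{eq:P0} to obtain \eqref{eq:miss}.
\end{proof}

We now show that the transcript nearly contains a guide.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $N=\lceil U/\eta\rceil$. By \eqref{eq:Uk} and the hypothesis on $U$, it satisfies \eqref{eq:N} and $N\le\eta^2d/2$. Apply Lemma~\ref{lem:block} and define
\[
 u_j=\max\{z\in\cA:r(j,z)\ge1/2\},
\]
with $u_j=\min\cA$ if the set is empty.

Call $j$ \emph{bad} if $u_j\notin[W_j,W_j+\ell)$. A bad $j$ has either $r(j,W_j)<1/2$, or $r(j,z)\ge1/2$ for some $z\ge W_j+\ell$. Let $\phi(x)=(x\ln x-x+1)/\ln2$. This function is nonnegative and exceeds $1/5$ on $[0,1/2]$. Since the numbers $r(j,W_j)$ average to one, \eqref{eq:up} gives
\[
 \E_0\frac1B\sum_j\phi(r(j,W_j))=I_0(J;\tau\mid W)\le2\eta .
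\]
So the first alternative holds for an expected fraction at most $10\eta$ of the indices. By \eqref{eq:flag} and \eqref{eq:miss}, the fraction for the second is at most $2\eta+8\eta$. Thus the probabilities $\beta_j=\PP_0(j\text{ is bad})$ average to at most $20\eta$.

The vector $u$ depends on $W$ only through the denominator of $r$. More precisely, it is determined by $\{(j,z):r(j,z)\ge1/2\}$, which is a nonempty superlevel set of $f_\tau$. Given $\tau$, there are at most $qB$ such sets. Therefore
\begin{equation}\label{eq:uup}
 I_0(W;u)\le I_0(W;\tau)+\log(qB).
\end{equation}

For a lower bound, let $u_j'=W_j$ if $j$ is bad and $u'_j=u_j$ otherwise. Let $Q_j$ be the law of $u'_j$ under $\PP_0$. Given $W_j=a$, the variable $u_j'$ lies in $[a,a+\ell)$. Its conditional law thus has divergence at least $\log(1/Q_j([a,a+\ell)))$ from $Q_j$. Averaging over $a$ gives $I_0(W_j;u'_j)\ge R_\rho(\ell)$.

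Let $h$ be the binary entropy. The entropy of $u'_j$ given $u_j$ is at most $h(\beta_j)+\beta_j\log q$. Independence of the $W_j$ and concavity of $h$ now give
\begin{align}
 I_0(W;u)&\ge\sum_jI_0(W_j;u_j)\notag\\
 &\ge B\big(R_\rho(\ell)-h(20\eta)-20\eta\log q\big).\label{eq:ulow}
\end{align}
Combine \eqref{eq:down}, \eqref{eq:uup} and \eqref{eq:ulow}, using $(1-2\eta)d\le NB\le d$:
\begin{align*}
 D\ge{}&(1-3\eta)dR_\rho(\ell)-d\big(h(20\eta)+20\eta\log q\big)\\
 &-N\log(2q^2d/N).
\end{align*}
Since $N\le\eta^2d$, we have $N\log(2q^2d/N)\le\eta^2d\log(2q^2/\eta^2)$. Also $R_\rho(\ell)\le\log q$. Hence $D/d\ge R_\rho(\ell)-O(\eta\log(q/\eta))$.

Finally, $\pi$ is $(d'/d)\rho$ plus a remainder of mass at most $\eta$. Mixing the optimal $Q$ for $\rho$ with an $\eta$ share of the uniform law gives
\[
 R_\pi(\ell)\le R_\rho(\ell)+\log\tfrac1{1-\eta}+\eta\log(q/\eta).\qedhere
\]
\end{proof}

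Taking $\eta=1/\log d$ and recalling that $q=O(\log d)$ shows that the two parts of the theorem meet.

\begin{corollary}
Let $d\to\infty$ with $\delta\le1/d$, $\ell\ge2$, $\lambda k/\eps\le d$ and $k/\eps=o(d/\log d)$. Downlink $(R_\pi(\ell)+o(1))d$ suffices for uplink $O((\lambda k/\eps)\log^2d)$. Downlink $(R_\pi(\ell)-o(1))d$ is necessary for uplink $(\lambda k/\eps)/\log^6d$.
\end{corollary}

\begin{corollary}[Staircase]
Fix $b>0$ with $2^b$ not an integer, and let $s=\lfloor2^b\rfloor$. Let $d\to\infty$ with $\kappa\ge16^s$, $k/\eps=o(d/\log d)$, and $\delta$ below a constant depending on $b$. Among protocols with $D\le bd$ that achieve \eqref{eq:T} for all $v\in[1,\kappa]^d$, the least uplink is
\[
 \tilde\Theta\big(\min\{\kappa^{1/s}k/\eps,\ d\}\big).
\]
The lower bound loses only a factor depending on $b$.
\end{corollary}
\begin{proof}
Let $\ell=\lfloor(\log_4\kappa)/s\rfloor\ge2$. All levels are covered by $s$ cells of length $\ell+1$. So an $(\ell+1)$-guide costs $\lceil d\log s\rceil$ bits, and $\log s<b$. Apply Lemma~\ref{lem:guide}, or send the whole vector if that is cheaper.

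Conversely, take $v$ with the levels $0,\ell,\dots,s\ell$ equally often, ignoring at most $s$ coordinates. Then $R_\pi(\ell)=\log(s+1)>b$ and $4^\ell\ge\kappa^{1/s}/4$. Apply Theorem~\ref{thm:main}(ii) with $\eta$ small in terms of $b$.
\end{proof}

\subsection{Total Communication}

A few extreme entries of $v$ can be announced cheaply, so $\kappa$ may overstate the cost. Let $\kappa_t$ be the ratio of the $t$-th largest entry of $v$ to the $t$-th smallest, and define
\[
 t^*=\min\{t\in\{k,\dots,d\}:\ t\ge k\kappa_t\}.
\]

\begin{theorem}\label{thm:trim}
Let $\eps=1$, and let $\delta$ be below an absolute constant. For every $v$, the least $U+D$ of a protocol for $v$ that achieves \eqref{eq:T} is $\Omega(t^*/q)$ and $O(t^*\log^2d)$.
\end{theorem}
\begin{proof}
If $t^*>d/2$, the workers send everything. Otherwise the server announces the positions and levels of the $t^*$ largest and $t^*$ smallest entries. Let $u$ be exact on these, and equal to the level of the $t^*$-th largest entry elsewhere. This is a guide with $\lambda\le16\kappa_{t^*}\le16t^*/k$, so Lemma~\ref{lem:guide} gives the upper bound.

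For the lower bound, by \eqref{eq:Uk} we may assume that $t=t^*-1$ exceeds $qk$ by a large constant factor. Then $\kappa_t>t/k\ge64$. Among the $t$ smallest entries, some $\lceil t/q\rceil$ share a level $a$. Among the $t$ largest, some $\lceil t/q\rceil$ share a level $a+\ell$, where $4^\ell\ge\kappa_t/4$.

Set the workers' entries to zero on all other coordinates. This gives a protocol for a vector of length $2\lceil t/q\rceil$ with two levels and entropy \eqref{eq:R} equal to one. Theorem~\ref{thm:main}(ii), with a small constant $\eta$, gives $U+D=\Omega(\min\{k\kappa_t,t/q\})=\Omega(t/q)$.
\end{proof}

In the worst case, $\kappa$ multiplies the logarithmic factor too.

\begin{theorem}\label{thm:log}
There is an absolute constant $C_1$ with the following property. Let $\kappa\ge C_1$, $\kappa k/\eps\le d/C_1$ and $\delta\le1/200$. Every protocol that achieves \eqref{eq:T} for all $v\in[1,\kappa]^d$ has
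\[
 U+D=\Omega\Big(\frac{\kappa k}\eps\log\frac{\eps d}{\kappa k}\Big).
\]
For $n=1$, $O((\kappa k/\eps)\log d)$ bits suffice.
\end{theorem}
\begin{proof}
We may take $d$ even. Let $\ell=\lfloor\log_4\kappa\rfloor$, and let half of $v$ equal $1$ and half equal $\lambda=4^\ell$. Apply Lemma~\ref{lem:block} with $\eta=1/100$ and $N=\lfloor\eta^2\lambda k/(32\eps)\rfloor$. Here $\rho$ is uniform on $\{0,\ell\}$, and $B$ is large when $C_1$ is.

Put $\xi=r(J,W_J)$ and $\theta=2^{10(2U/N+1)}$. By \eqref{eq:up}, $\E_0\log\xi\le2U/N$. The negative part of $\log\xi$ has mean at most $\max_xx\log(1/x)<1$. Markov's inequality then gives $\PP_0(\xi>\theta)\le0.1$. Define
\begin{gather*}
 \gamma_j=(1-F)\,r(j,\ell)\,\mathbf 1[r(j,\ell)\le\theta],\\
 A_+=\frac1B\sum_{j:W_j=\ell}\gamma_j,\qquad A_-=\frac1B\sum_{j:W_j=0}\gamma_j .
\end{gather*}
Then $A_+\le1$, and \eqref{eq:flag} gives
\[
 \E_0A_+=\PP_0(W_J=\ell,\ \xi\le\theta,\ F=0)\ge0.38 .
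\]
By \eqref{eq:miss}, $\E_0A_-\le0.04$.

Let $e=\gamma/\|\gamma\|$ if $A_+>A_-$, and $e=0$ otherwise. In the first case $\|\gamma\|^2\le2\theta B$. Let $\sigma_j=1$ if $W_j=\ell$, and $\sigma_j=-1$ otherwise. Then
\[
 \mu:=\E_0\langle e,\sigma\rangle\ge\tfrac13\sqrt{B/(2\theta)} .
\]
For each fixed $e$ of norm at most one, uniform signs satisfy $\E\exp(\mu\langle e,\sigma\rangle)\le\exp(\mu^2/2)$. The Donsker--Varadhan inequality against the product of the marginals, as in \cite{rz}, gives $I_0(e;W)\ge\mu^2/2$.

Given $\tau$, the vector $e$ is zero or the normalized restriction of $f_\tau(\cdot,\ell)$ to a sublevel set. So it takes at most $B+1$ values. By \eqref{eq:down},
\[
 \frac B{36\theta}\le\frac{2D}N+3+\log(B+1).
\]
If $U\le\frac1{40}N\log B$, then $\theta\le2^{10}\sqrt B$, which forces $D\ge N\log B$ for large $B$. This proves the lower bound.

A single worker can send the $k+\lceil\kappa k/\eps\rceil$ entries of $m$ of largest magnitude. Every unsent coordinate has
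\[
 y_j^2\le m_j^2\le\frac{\eps\|m_{-k}\|^2}{\kappa k}\le\frac{\eps\|y_{-k}\|^2}k ,
\]
so the best $k$ of the sent coordinates satisfy \eqref{eq:T}.
\end{proof}

\subsection{Contraction}

\begin{theorem}\label{thm:con}
For $c=1/8$, guarantee \eqref{eq:C} is achievable for all $v\in[1,\kappa]^d$ with $U+D=\tilde O(k+\min\{\kappa,d\})$. For any fixed $c\in(0,1]$, every protocol that achieves \eqref{eq:C} for all such $v$ has $U+D=\Omega(k+\min\{\kappa,d\})$.
\end{theorem}
\begin{proof}
For the upper bound, use Lemma~\ref{lem:con} or send everything.

For the lower bound, only worker 1 is nonzero and we omit the factor $1/n$. First let $v$ be constant and let $m$ be uniform in $\{\pm1\}^d$. A correct output specifies at least $ck$ signs, so it is correct for at most a $2^{-ck}$ fraction of the inputs. Hence $U\ge ck-1$.

Next let $N=\min\{d,\lfloor c\kappa/3\rfloor\}$, which we may assume is positive. Deciding whether two subsets of $[N]$ intersect, with error at most $1/3$, takes $\Omega(N)$ bits \cite{ks}. Represent each element by $\lfloor d/N\rfloor$ coordinates. The worker sets $m_j=1$ on the copies of its elements and $m_j=0$ elsewhere. The server sets $v_j=1$ on the copies of its elements and $v_j=\kappa$ elsewhere.

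If the sets are disjoint, a correct output has $\|\Delta\|^2\le k/\kappa$. If they intersect, then $\|y\|^2\ge d/(2N)$, and \eqref{eq:C} forces $\|\Delta\|^2\ge ck/(2N)>k/\kappa$. So the server decides disjointness.
\end{proof}

\subsection{Discussion of the Compression Rate}\label{sec:disc}

By Theorem~\ref{thm:trim}, the best compression rate for top-$k$ recovery is $\tilde\Theta(d/t^*)$. With a constant number of candidates per output coordinate, the exchange in \cite{xhh} uses $O(k\log^2d)$ bits. By Theorem~\ref{thm:con}, it cannot ensure contraction with high probability once $\min\{\kappa,d\}\gg k\log^2d$. The hard inputs can occur at the first iteration, since \cite{xhh} allows the server to start from a precomputed $v_0$.

These bounds concern one exchange, and they are not lower bounds on the convergence rate. Two inexpensive repairs remain available.

First, adding a uniformly random $k$-subset to the requested coordinates gives $\E\|y-\Delta\|^2\le(1-k/d)\|y\|^2$ for every $v$. The convergence proof in \cite{xhh} uses its Lemma~2 only through such an expectation. This repair does not locate the large coordinates.

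Second, a worker that knows $v_0$ and attends every iteration can track the $v$ of \cite{xhh}, provided the server broadcasts the $k$ gradient entries that update it. Such a worker pays the downlink of Theorem~\ref{thm:main} at most once. A newly sampled client faces the full trade-off, and anything it downloads that reveals $v$ counts toward $D$.

\section{Examples}
We report no experiments. The following cases can be computed directly from the theorems, with $\eps=1$.

\subsection{Power-Law Second Moments}
Let the $j$-th largest entry of $v$ be $(d/j)^a$, for fixed $a>0$. Then $\kappa_t=((d+1-t)/t)^a$, and the total cost is
\[
 \tilde\Theta\big(k^{1/(1+a)}d^{a/(1+a)}\big).
\]
For Zipf's law, $a=1$, this is $\tilde\Theta(\sqrt{kd})$. Enlarging the sketch by the factor $\kappa=d$ would give no compression here.

\subsection{Three Levels}
Let $\pi$ be uniform on $\{0,\ell-1,2\ell-2\}$, with $\ell\ge2$. In \eqref{eq:R} the intervals of the lowest and highest levels are disjoint, so $R_\pi(\ell)\ge2/3$. The uniform $Q$ on the two upper levels attains this value. Rounding each coordinate deterministically and then entropy coding costs at least $h(1/3)\approx0.918$ bits per coordinate. So the optimal guide can be strictly cheaper than any such scalar quantizer.

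\section{Conclusion}
We determined the cost of finding the largest coordinates of an Adam-type update when only the server holds the preconditioner. A trimmed condition number governs the total communication, and a graph entropy gives the downlink needed for a prescribed uplink. Linear sketches attain both against all interactive protocols, up to logarithmic factors in the total and in the uplink. Closing those factors for many workers remains open.

\end{document}
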